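\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Global Convergence of Nonlinear Conjugate Gradient
Methods for Set Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Raushan, Peng and Yao proved a global convergence theorem for a general
conjugate gradient scheme that minimizes a set-valued mapping of finite
cardinality, with an ordering cone that need not be finitely generated. This
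article gives a simpler, self-contained proof under the same hypotheses. An
exact identity removes the conjugate gradient parameter from the descent
inequality, and the theorem then follows from the triangle inequality and the
Zoutendijk condition. One estimate, valid at every iteration, covers both parts
of the theorem and every pattern of restarts. We also give short proofs for the
three special schemes of those authors. For the Dai--Yuan scheme, the proof
yields the rate $O(N^{-1/2})$. For the Polak--Ribi\`ere--Polyak and
Hestenes--Stiefel schemes, a potential function replaces the step-counting
argument of Gilbert and Nocedal.

\medskip
\noindent\textbf{Keywords} Set optimization, Conjugate gradient method, Wolfe
conditions, Global convergence.

\smallskip
\noindent\textbf{Mathematics Subject Classifications} 49J53, 90C29, 90C30.
\end{abstract}

\section{Introduction}

In a set optimization problem, each decision produces a set of vectors, and
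decisions are ranked by a preorder on these sets; see \cite{KTZ}. When the sets
consist of the values of finitely many smooth functions, as in vector
optimization with finitely many scenarios, gradient methods become available.
Bouza et al.\ \cite{BQT} developed steepest descent for this class, and Kumar
et al.\ \cite{KGYZ} developed two conjugate gradient methods. Ghosh et al.\
\cite{GRPY} then gave a general conjugate gradient scheme that needs neither a
finitely generated cone nor regularity of the solutions.

Their main convergence result is \cite[Theorem 4.1]{GRPY}. Writing $u_k$ for
the steepest descent direction and $d_k$ for the search direction, it states that
\[
\sum_{k\ge0}\frac1{\|d_k\|^2}=+\infty
\quad\Longrightarrow\quad \liminf_{k\to\infty}\|u_k\|=0
\]
in two situations: under standard Wolfe steps with sufficient descent, and under
strong Wolfe steps with mere descent and arbitrary parameters $\beta_k\ge0$.
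The convergence arguments closest to ours fall into three groups.

\begin{itemize}
\item \emph{General convergence criteria} \cite{DHLSYY,LP18,GRPY}: The scalar
criterion without sufficient descent is due to Dai et al.\ \cite{DHLSYY}.
Lucambio P\'erez and Prudente \cite{LP18} extended it to vector optimization,
and \cite{GRPY} extended it to sets. These proofs derive two quadratic
inequalities in $\beta_k$, one from the line search and one from the recurrence
for $d_k$. They combine the two to bound consecutive terms of the Zoutendijk
series \cite{Z} from below for large $k$.

\item \emph{Methods with Property $(\ast)$} \cite{GN,HZ,LP18}: Gilbert and
Nocedal \cite{GN} show that, if convergence fails, the normalized directions
change slowly. They then count long steps in blocks of iterations. Hager and
Zhang \cite{HZ} use a related block argument. The set-valued statement
\cite[Theorem 5.2]{GRPY} refers to \cite{LP18} for its proof.

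\item \emph{Recent developments} \cite{RGP,MGLL,KD,LP26}: Wolfe-type analyses
now exist for the Hager--Zhang parameter in set optimization \cite{RGP}, for
interval-valued problems \cite{MGLL}, and for robust problems \cite{KD}. In
vector optimization, \cite{LP26} proves convergence of the unscaled
Fletcher--Reeves and Dai--Yuan methods. Its Theorems 4.3 and 5.1 impose upper
bounds on $\beta_k$, which the criterion above does not.
\end{itemize}

The present work simplifies the first two arguments as follows.

\begin{itemize}
\item We keep the idea of \cite{DHLSYY} of using two consecutive Zoutendijk
terms, but need neither quadratic inequality. The line search controls the slope
along $d_{k-1}$ \emph{per unit length}. Hence $\beta_k$ enters only through
the length of $\beta_kd_{k-1}=d_k-u_k$, which the triangle inequality bounds.

\item For methods with Property $(\ast)$, no blocks or counting are needed. If
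convergence failed, then for a suitable constant $M$ the quantity
$\log\|d_k\|-Mx_k^\top d_k/\|d_k\|$ would tend both to $+\infty$ and to
$-\infty$.
\end{itemize}

No result of the cited works is assumed in our proofs. Each theorem below has
the same number as the theorem of \cite{GRPY} that it contains.

Section~\ref{s2} fixes the notation. Section~\ref{s3} treats Wolfe steps and
the Zoutendijk condition by known arguments. Section~\ref{s4} proves the main
theorem, Section~\ref{s5} treats the three special parameters, and
Section~\ref{s6} concludes.

\section{Preliminaries and terminologies}\label{s2}

We use the Euclidean norm and the induced matrix norm, and write
$[p]:=\{1,\dots,p\}$. Let $K\subset\R^m$ be a closed, convex, pointed cone, and
let $e\in\mathrm{int}(K)$. Fix $r>0$ such that $K$ contains the closed ball of
radius $r$ about $e$. For vectors and for nonempty sets, respectively, put
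\[
y\preceq_K z\iff z-y\in K,\qquad A\preceq^\ell B\iff B\subseteq A+K.
\]
Both relations are transitive and invariant under translation. The set of
$\preceq_K$-minimal elements of $A$ is denoted by $\mathrm{Min}(A,K)$. In a
finite partially ordered set, every element lies above a minimal one. Thus
\begin{equation}\label{dom}
\mathrm{Min}(A,K)\preceq^\ell A\quad\text{whenever $A$ is finite.}
\end{equation}
Given continuously differentiable $f^1,\dots,f^p:\R^n\to\R^m$, the problem is
\begin{equation}\tag{$\mathcal{SOP}_\ell$}
\preceq^\ell\text{-}\min_{x\in\R^n}F(x),\qquad F(x):=\{f^1(x),\dots,f^p(x)\}.
\end{equation}

\subsection{Optimality conditions}

The Gerstewitz function is $\psi_e(y):=\min\{t\in\R\mid y\preceq_K te\}$. We
need the following textbook properties \cite{KTZ}.

\begin{lemma}\label{psi}
The function $\psi_e$ is finite, sublinear and $\preceq_K$-monotone. It is
Lipschitz with constant $1/r$, and $\psi_e(te)=t$ for all $t\in\R$.
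\end{lemma}

\begin{proof}
The set $\{t\mid y\preceq_K te\}$ is closed, is stable under increasing $t$,
and contains $\|y\|/r$. It is bounded below because $K$ is closed and
$-e\notin K$. Hence the minimum exists, and
$\psi_e(y)\le t\iff y\preceq_K te$. This equivalence gives sublinearity,
monotonicity and $\psi_e(te)=t$. Finally,
$\psi_e(y)-\psi_e(z)\le\psi_e(y-z)\le\|y-z\|/r$.
\end{proof}

At a point $x_k$, enumerate $M_k:=\mathrm{Min}(F(x_k),K)$ as
$\{v_1,\dots,v_{\omega_k}\}$. Following \cite{BQT}, let
$P_k:=\prod_{j=1}^{\omega_k}\{i\in[p]\mid f^i(x_k)=v_j\}$ and choose
\begin{equation}\label{sub}
(a_k,u_k)\in\argmin_{(a,u)\in P_k\times\R^n}
\Big(\max_{j\in[\omega_k]}\psi_e\big(\nabla f^{a_j}(x_k)^\top u\big)
+\tfrac12\|u\|^2\Big).
\end{equation}
A minimizer exists because $P_k$ is finite and the objective is strongly convex
in $u$. The point $x_k$ is \emph{stationary} if the maximum in \eqref{sub} is
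nonnegative for all $(a,u)$. By positive homogeneity, this is equivalent to
$u_k=0$. With the indices $a_k$ held fixed, define
\[
\cF^k(x,d):=\max_{j\in[\omega_k]}\psi_e\big(\nabla f^{a_{k,j}}(x)^\top d\big),
\qquad x,d\in\R^n.
\]
This function is continuous, and it is sublinear in $d$. By \eqref{sub}, the
function $t\mapsto t\cF^k(x_k,u_k)+\frac{t^2}2\|u_k\|^2$ attains its minimum over
$t>0$ at $t=1$. Therefore
\begin{equation}\label{uu}
\cF^k(x_k,u_k)=-\|u_k\|^2,
\end{equation}
as in the vector case \cite{DS}.

\section{$K$-descent directions and Wolfe line searches}\label{s3}

Consider an iteration $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, and put
$\delta_k:=-\cF^k(x_k,d_k)$.

\begin{definition}
The vector $d_k$ is a \emph{$K$-descent direction} if $\delta_k>0$. In that case
$d_k\ne0$, and its descent per unit length is
\[
z_k:=\delta_k/\|d_k\|.
\]
The directions satisfy the \emph{sufficient descent condition} if, for some
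$c>0$ and all $k$, $\cF^k(x_k,d_k)\le c\,\cF^k(x_k,u_k)$. By \eqref{uu}, this
reads
\begin{equation}\label{sd}
\delta_k\ge c\|u_k\|^2.
\end{equation}
\end{definition}

\begin{definition}[\cite{GRPY}]
Fix $0<\rho<\sigma<1$, and let $d_k$ be a $K$-descent direction. The
\emph{standard Wolfe conditions} on $\alpha_k$ are
\begin{align}
F(x_{k+1})&\preceq^\ell M_k-\rho\alpha_k\delta_ke,\label{W1}\\
\cF^k(x_{k+1},d_k)&\ge-\sigma\delta_k.\label{W2}
\end{align}
The \emph{strong Wolfe conditions} are \eqref{W1} and
\begin{equation}\label{W3}
|\cF^k(x_{k+1},d_k)|\le\sigma\delta_k.
\end{equation}
\end{definition}

The strong conditions imply the standard ones. The definition in \cite{GRPY}
also lists the inclusion
$F(x_k)\subseteq M_k-\rho\alpha_k\delta_ke+\mathrm{int}(K)$, which is automatic
by \eqref{dom}. The algorithm there enforces \eqref{W1} through the stronger
requirement
\begin{equation}\label{comp}
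f^{a_{k,j}}(x_k+\alpha_kd_k)\preceq_K f^{a_{k,j}}(x_k)-\rho\alpha_k\delta_ke
\quad\text{for all }j\in[\omega_k].
\end{equation}
Our convergence proofs use only \eqref{W1}, so they apply to both versions.

The first theorem shows that Wolfe steps exist; the convergence proofs do not
depend on it. We use the first-crossing argument given for vector problems in
\cite[Proposition 2.3]{LP26}.

\begin{theorem}\label{exist}
Let $d_k$ be a $K$-descent direction. Suppose that some $\mathcal A\in\R^m$
satisfies $\mathcal A\preceq_K f^{a_{k,j}}(x_k+td_k)$ for all $t>0$ and
$j\in[\omega_k]$. Then \eqref{comp} and the strong Wolfe conditions hold for all
$\alpha_k$ in a nonempty open interval.
\end{theorem}

\begin{proof}
The function $g(t):=\cF^k(x_k+td_k,d_k)$ is continuous and $g(0)=-\delta_k$.
Hence $T:=\inf\{t>0\mid g(t)\ge-\rho\delta_k\}$ lies in $(0,+\infty]$. For
$0\le t<T$ and every $j$,
\[
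\nabla f^{a_{k,j}}(x_k+td_k)^\top d_k\preceq_K-\rho\delta_ke.
\]
Since $K$ is a closed convex cone, integration gives \eqref{comp} for every
$\alpha_k\in(0,T)$. Such steps satisfy
$\rho\alpha_k\delta_k\le\psi_e(f^{a_{k,1}}(x_k)-\mathcal A)$, so $T$ is finite
and $g(T)=-\rho\delta_k$. Thus $-\sigma\delta_k<g(\alpha_k)<0$ for all
$\alpha_k<T$ close enough to $T$, which gives \eqref{W3}.
\end{proof}

The following assumptions are those of \cite{GRPY}. Each theorem specifies which
of them it uses.

\begin{framed}
\begin{assumption}\label{A1}
The set $\cL:=\{x\mid F(x)\preceq^\ell F(x_0)\}$ is bounded.
\end{assumption}
\begin{assumption}\label{A2}
Every $\nabla f^i$ is Lipschitz with constant $L>0$ on an open set containing
$\cL$.
\end{assumption}
\begin{assumption}\label{A3}
If $y_k\in\cL$ and $F(y_{k+1})\preceq^\ell F(y_k)$ for all $k$, then some
bounded set $S\subset\R^m$ satisfies $S\preceq^\ell F(y_k)$ for all $k$.
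\end{assumption}
\end{framed}

With $\Lambda:=L/r$, Assumption~\ref{A2} and Lemma~\ref{psi} give
\begin{equation}\label{lip}
|\cF^k(x,d)-\cF^k(y,d)|\le\Lambda\|x-y\|\,\|d\|
\quad\text{for }x,y\in\cL,\ d\in\R^n.
\end{equation}
Zoutendijk's classical argument \cite{Z} now applies directly to the set
relation.

\begin{theorem}\label{zout}
Let Assumptions \ref{A2} and \ref{A3} hold. If every $d_k$ is a $K$-descent
direction and every $\alpha_k$ satisfies the standard Wolfe conditions, then
$\{x_k\}\subset\cL$ and $Z:=\sum_{k\ge0}z_k^2<+\infty$.
\end{theorem}

\begin{proof}
By \eqref{W1} and \eqref{dom},
$F(x_{k+1})\preceq^\ell F(x_k)-\rho\alpha_k\delta_ke\preceq^\ell F(x_k)$.
So $\{x_k\}\subset\cL$, and Assumption~\ref{A3} gives a bounded set $S$ such
that, for all $N$,
\[
S\preceq^\ell F(x_N)\preceq^\ell F(x_0)-t_Ne,\qquad
t_N:=\rho\sum_{k<N}\alpha_k\delta_k.
\]
Thus $t_Ne\preceq_K f^1(x_0)-s$ for some $s\in S$. Applying $\psi_e$ gives
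$t_N\le\sup_{s\in S}\|f^1(x_0)-s\|/r$, so $\sum_k\alpha_k\delta_k<+\infty$.
By \eqref{W2} and \eqref{lip},
\[
(1-\sigma)\delta_k\le\cF^k(x_{k+1},d_k)-\cF^k(x_k,d_k)
\le\Lambda\alpha_k\|d_k\|^2.
\]
Hence $(1-\sigma)z_k^2\le\Lambda\alpha_k\delta_k$, and the right-hand side is
summable.
\end{proof}

\section{The general nonlinear conjugate gradient method}\label{s4}

In this notation, the scheme of \cite{GRPY} reads as follows.

\begin{framed}
\noindent\textbf{Algorithm 1.} Choose $x_0\in\R^n$. For $k=0,1,2,\dots$:
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Compute $(a_k,u_k)$ from \eqref{sub}. Stop if $u_k=0$.
\item If $k=0$ or $|\cF^{k-1}(x_k,d_{k-1})|<\cF^k(x_k,d_{k-1})$, \emph{restart}:
put $d_k:=u_k$ and $\beta_k:=0$. Otherwise choose $\beta_k\in\R$ and put
$d_k:=u_k+\beta_kd_{k-1}$.
\item Find a standard or strong Wolfe step $\alpha_k$, and put
$x_{k+1}:=x_k+\alpha_kd_k$.
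\end{enumerate}
\end{framed}

Recording $\beta_k=0$ at a restart makes $d_k=u_k+\beta_kd_{k-1}$ true for all
$k\ge1$. We study infinite runs, so $u_k\neq0$ for all $k$. These include every
infinite run made with a stopping test $\|u_k\|<\varepsilon$.

\subsection{Well-definedness of Algorithm 1}

Steps 1 and 2 can always be carried out. Step 3 can be carried out under the
hypotheses of Theorem~\ref{exist}, which require $\delta_k>0$. The restart test
provides the following lower bound on $\delta_k$, from which the proof in
\cite{GRPY} also starts.

\begin{lemma}\label{desc}
Let $k\ge1$ and $\beta_k\ge0$, and let $\alpha_{k-1}$ be a strong Wolfe step
along the $K$-descent direction $d_{k-1}$. Then
\begin{equation}\label{key}
\|u_k\|^2\le\delta_k+\sigma\beta_k\delta_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
At a restart, this follows from \eqref{uu}. Otherwise Step 2 and \eqref{W3} give
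$\cF^k(x_k,d_{k-1})\le\sigma\delta_{k-1}$. Sublinearity and \eqref{uu} then give
$-\delta_k\le-\|u_k\|^2+\sigma\beta_k\delta_{k-1}$.
\end{proof}

\subsection{Convergence analysis}

We now prove the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{A2} and \ref{A3} hold. Consider an infinite run of
Algorithm~1 that satisfies one of the following conditions:
\begin{enumerate}[label=\textup{(\roman*)}]
\item all steps satisfy the standard Wolfe conditions, and the directions
satisfy the sufficient descent condition \eqref{sd};
\item all steps satisfy the strong Wolfe conditions, all $\beta_k\ge0$, and all
$d_k$ are $K$-descent directions.
\end{enumerate}
If $\sum_{k\ge0}\|d_k\|^{-2}=+\infty$, then $\liminf_{k\to\infty}\|u_k\|=0$.
\end{theorem}

\begin{proof}
Let $k\ge1$. In case (ii),
\begin{equation}\label{id}
\beta_k\delta_{k-1}=z_{k-1}\|\beta_kd_{k-1}\|=z_{k-1}\|d_k-u_k\|,
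\end{equation}
so \eqref{key} and the triangle inequality give
$\|u_k\|^2\le z_k\|d_k\|+z_{k-1}(\|d_k\|+\|u_k\|)$. In case (i), \eqref{sd} says
that $\|u_k\|^2\le z_k\|d_k\|/c$. Dividing by $\max\{\|u_k\|,\|d_k\|\}$, we get
\begin{equation}\label{est}
\min\Big\{\|u_k\|,\frac{\|u_k\|^2}{\|d_k\|}\Big\}\le C(z_k+z_{k-1}),
\end{equation}
with $C=1/c$ in case (i) and $C=2$ in case (ii). The right-hand side is square
summable by Theorem~\ref{zout}.

If $\|u_k\|\ge\gamma>0$ for all large $k$, then the sequence
$\min\{\gamma,\gamma^2/\|d_k\|\}$ is square summable. It tends to zero, so it
equals $\gamma^2/\|d_k\|$ for all large $k$. Hence
$\sum_k\|d_k\|^{-2}<+\infty$, contrary to the hypothesis.
\end{proof}

\begin{remark}
For case (ii), the proof in \cite{GRPY} squares \eqref{key} and applies a
weighted Young inequality. It separately derives
$\|d_k\|^2\ge\frac12\beta_k^2\|d_{k-1}\|^2-\|u_k\|^2$, with a matching
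coefficient of $\beta_k^2$. It then inserts both bounds into $z_k^2+z_{k-1}^2$
and absorbs a negative remainder for large $k$. Identity \eqref{id} and the
triangle inequality replace these steps.
\end{remark}

\begin{remark}
Estimate \eqref{est} holds at every iteration $k\ge1$, whether or not
$\sum_k\|d_k\|^{-2}$ diverges. The proof therefore gives the stronger conclusion
\[
\sum_{k\ge1}\min\Big\{\|u_k\|^2,\frac{\|u_k\|^4}{\|d_k\|^2}\Big\}\le4C^2Z.
\]
\end{remark}

\section{Three special conjugate gradient methods}\label{s5}

By \eqref{uu}, the Dai--Yuan (DY), Polak--Ribi\`ere--Polyak (PRP) and
Hestenes--Stiefel (HS) parameters of \cite{GRPY} are
\[
\beta_{\mathrm{DY}_k}=\frac{\|u_k\|^2}{D_k},\qquad
\beta_{\mathrm{PRP}_k}=\frac{Y_k}{\|u_{k-1}\|^2},\qquad
\beta_{\mathrm{HS}_k}=\frac{Y_k}{D_k},
\]
where $Y_k:=\cF^k(x_{k-1},u_k)-\cF^k(x_k,u_k)$ and
$D_k:=\cF^{k-1}(x_k,d_{k-1})+\delta_{k-1}$. The rules for $\beta_k$ below apply
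at the iterations that are not restarts. By \eqref{W2},
\begin{equation}\label{den}
D_k\ge(1-\sigma)\delta_{k-1}.
\end{equation}

For the DY parameter, we follow the idea of Dai and Yuan \cite{DY} of deriving a
recurrence for $\|d_k\|/\delta_k$. Leaving the recurrence unsquared gives a rate
as well as convergence.

\begin{theorem}\label{dy}
Let Assumptions \ref{A2} and \ref{A3} hold, and let
$0\le\eta<\frac{1-\sigma}{1+\sigma}$. Consider an infinite run of Algorithm~1
with strong Wolfe steps and $0\le\beta_k\le\eta\beta_{\mathrm{DY}_k}$. Put
$\kappa:=1-\eta\frac{1+\sigma}{1-\sigma}\in(0,1]$. Then the directions satisfy
the sufficient descent condition, and
\[
\min_{0\le k\le N}\|u_k\|\le\frac1\kappa\sqrt{\frac Z{N+1}}
\quad\text{for all }N\ge0.
\]
In particular, $\liminf_{k\to\infty}\|u_k\|=0$.
\end{theorem}

\begin{proof}
Put $\tau:=\eta/(1-\sigma)$, so that $1-\sigma\tau=\kappa+\tau$. We have
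$\delta_0=\|u_0\|^2>0$. If $\delta_{k-1}>0$, then \eqref{den} gives
$\beta_k\delta_{k-1}\le\tau\|u_k\|^2$. Lemma~\ref{desc} and the triangle
inequality then give
\[
\delta_k\ge(\kappa+\tau)\|u_k\|^2>0,\qquad
\|d_k\|\le\|u_k\|+\frac{\tau\|u_k\|^2}{z_{k-1}}.
\]
By induction these hold for all $k\ge1$. The first is sufficient descent, and
together they yield
\[
\frac{\kappa+\tau}{z_k}\le\frac1{\|u_k\|}+\frac\tau{z_{k-1}}.
\]
Let $\gamma:=\min_{0\le k\le N}\|u_k\|>0$. Since $z_0=\|u_0\|\ge\kappa\gamma$,
this recurrence gives $z_k\ge\kappa\gamma$ for all $k\le N$. Hence
$(N+1)\kappa^2\gamma^2\le Z$, and $Z$ is finite by Theorem~\ref{zout}. The last
assertion follows because no $u_k$ vanishes.
\end{proof}

The other two parameters are handled through a property introduced in \cite{GN}.
We state it in the form used in \cite{GRPY}, with $s_{k-1}:=x_k-x_{k-1}$.

\begin{framed}
\noindent\textbf{Property $(\ast)$.} If $0<\gamma\le\|u_k\|\le\bar\gamma$ for
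all $k$, then there are $b>1$ and $\lambda>0$ such that $\beta_k\le b$ for all
$k\ge1$, and $\beta_k\le\frac1{2b}$ whenever $\|s_{k-1}\|\le\lambda$.
\end{framed}

The next proof retains the observation of \cite{GN} that the normalized
directions change slowly, and completes the argument with a potential function.

\begin{theorem}\label{star}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider an infinite run of
Algorithm~1 that has $\beta_k\ge0$ for all $k$, has Property $(\ast)$, and
satisfies condition \textup{(i)} or \textup{(ii)} of Theorem~\ref{main}. Then
$\liminf_{k\to\infty}\|u_k\|=0$.
\end{theorem}

\begin{proof}
Since $\cL$ is bounded, Assumption~\ref{A3} holds with
$S=\bigcup_{x\in\cL}F(x)$. By Theorem~\ref{zout}, $\{x_k\}$ lies in $\cL$ and is
bounded. So is $\{u_k\}$, because \eqref{uu} and Lemma~\ref{psi} give
$\|u_k\|\le\max_i\|\nabla f^i(x_k)\|/r$.

Suppose the conclusion fails, so that $\inf_k\|u_k\|>0$. Then
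Theorem~\ref{main} forces $\|d_k\|\to+\infty$, and Property $(\ast)$ gives
\[
\beta_k\le\tfrac12+M\|s_{k-1}\|,\qquad M:=b/\lambda.
\]
Put $w_k:=d_k/\|d_k\|$ and $q_k:=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. Then
$w_k-q_kw_{k-1}=u_k/\|d_k\|\to0$. As the $w_k$ are unit vectors, it follows that
$q_k\to1$ and $w_k-w_{k-1}\to0$. In particular, $\beta_k>0$ for large $k$. Using
$\log t\le t-1$ and $s_{k-1}=\|s_{k-1}\|w_{k-1}$, we obtain
\begin{align*}
\log\|d_k\|-\log\|d_{k-1}\|&=\log\beta_k-\log q_k
\le-\tfrac12+M\|s_{k-1}\|+o(1),\\
x_k^\top w_k-x_{k-1}^\top w_{k-1}&=s_{k-1}^\top w_{k-1}+x_k^\top(w_k-w_{k-1})
=\|s_{k-1}\|+o(1).
\end{align*}
Thus $\Phi_k:=\log\|d_k\|-Mx_k^\top w_k$ satisfies
$\Phi_k-\Phi_{k-1}\le-\frac12+o(1)$, so $\Phi_k\to-\infty$. But
$\Phi_k\ge\log\|d_k\|-M\|x_k\|\to+\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{prp}
Let Assumptions \ref{A1} and \ref{A2} hold. Consider an infinite run of
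Algorithm~1 with $\beta_k=\max\{\beta_{\mathrm{PRP}_k},0\}$ or
$\beta_k=\max\{\beta_{\mathrm{HS}_k},0\}$ that satisfies condition \textup{(i)}
of Theorem~\ref{main}. Then $\liminf_{k\to\infty}\|u_k\|=0$. For the PRP rule,
condition \textup{(ii)} may replace condition \textup{(i)}.
\end{theorem}

\begin{proof}
By Theorem~\ref{star}, it suffices to verify Property $(\ast)$. Suppose that
$0<\gamma\le\|u_k\|\le\bar\gamma$ for all $k$. As before,
$\{x_k\}\subset\cL$, so \eqref{lip} gives
$|Y_k|\le\Lambda\bar\gamma\|s_{k-1}\|$. The PRP denominator is at least
$\gamma^2$. Under (i), the HS denominator is at least $(1-\sigma)c\gamma^2$, by
\eqref{den} and \eqref{sd}. In each case, $\beta_k\le B\|s_{k-1}\|$ for a
constant $B>0$. Property $(\ast)$ therefore holds with
$b:=2+B\operatorname{diam}(\cL)$ and $\lambda:=1/(2bB)$.
\end{proof}

\begin{remark}
In \cite{GRPY}, Theorems \ref{star} and \ref{prp} are stated under condition (i)
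only. For scalar problems, the removal of sufficient descent under strong Wolfe
steps is due to \cite{DHLSYY}.
\end{remark}

\section{Conclusion}\label{s6}

We have derived the general convergence theorem of \cite{GRPY} from identity
\eqref{id}, the triangle inequality and the Zoutendijk condition
(Theorem~\ref{main}). The proof uses neither the polar cone nor a generator of
it. The convergence theorems for the DY, PRP and HS schemes follow from a linear
recurrence (Theorem~\ref{dy}) and a potential function (Theorems~\ref{star}
and~\ref{prp}). Two questions are not addressed here.

\begin{itemize}
\item The restart test is used only in Lemma~\ref{desc}. Whether another line
search can make it unnecessary, as asked in \cite{GRPY}, is left open.
\item For vector problems, \cite{LP26} proves convergence of the DY method with
$\eta=1$. Theorem~\ref{dy} keeps the range of $\eta$ in \cite{GRPY}, and we do
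not know whether $\eta=1$ is admissible for Algorithm~1.
\end{itemize}

\end{document}
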